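\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{natbib}

\newcommand{\R}{\mathbf{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\df}[1]{\textit{#1}}
\newcommand{\ip}[1]{\langle #1 \rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Random combinatorial demand]{A local characterization of random combinatorial demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smooth, strictly positive choice probabilities over bundles of indivisible items are generated, near each vector of item prices, by quasilinear valuations with a continuous positive density if and only if they obey a law of demand and have positive curvature. These properties involve at most two derivatives, whatever the number of items. For two items, each bought at most once, we also characterize smooth demand globally, and show that consistency on all price sets of a bounded size is not enough.
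\end{abstract}

\maketitle

\section{Introduction}

We show that the demand of a population for bundles of indivisible items is locally characterized by a law of demand and positive curvature. Each item carries a price, and at each price vector we observe the fraction of the population that buys each bundle. The question is whether these fractions can arise from some distribution of valuations, when utility is quasilinear. \citet{CE} settle the question for a single consumer, where the answer is upper hemicontinuity and the law of demand. Most data, however, describe populations. Our main result covers smooth, strictly positive choice probabilities, and rationalizations that have a continuous positive density and hold in a neighborhood of a given price. It allows any number of items, multiple units, and arbitrary complementarities.

The law of demand restricts first derivatives. It says that the response to a small price change can be accounted for by flows between pairs of bundles, each flow directed toward the bundle that has become relatively cheaper. Positive curvature restricts second derivatives. When each item is bought at most once, it implies that the probability of buying exactly one of two given items is submodular in their prices. The first property reflects consumers who are indifferent between two bundles, and the second reflects those who are indifferent among three.

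One would expect the list to go on, with a further condition for ties among four bundles, another for five, and so forth. It does go on when consumers buy at most one of $n$ items: the Williams--Daly--Zachary theorem then imposes sign conditions on derivatives of every order up to $n$. We find that once items can be combined, the list stops at order two.

The proof also determines which local responses to bundle-specific surcharges are identified from item prices, and what can be tested locally when only the total sales of each item are observed. We then turn to rationalizations that hold at all prices. For two items, each bought at most once, we characterize them by an inequality along price paths. In contrast with the case of a single consumer, demand can be consistent on every set of $k$ prices, for $k$ as large as we like, and still fail to be rationalizable. We do not obtain a global characterization for three or more items.

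The characterization for unit demand is due to \citet{williams}, \citet{DZ} and \citet{mcfadden}; see also \citet{AV}. \citet{BS} and \citet{KR} study its local version, and \citet{bhattacharya} allows for income effects. These results use independent variation in the price of every alternative, whereas we have at least $2^n$ alternatives and only $n$ prices. The approach of \citet{MR} applies to any choice environment, but its conditions are stated in terms of all rational choice types; see \citet{KS} and \citet{CSZ} for finitely many budgets. Random utility models for bundles have been widely used since \citet{gentzkow}. \citet{FL}, \citet{AR19,AR22} and \citet{wang} study identification and tests of complementarity in them, and \citet{SK} recover valuations from aggregate demand. That mean demand is the negative of the gradient of a convex function is well known; see \citet{AR19}. We know of no earlier explicit conditions on bundle probabilities that are both necessary and sufficient.

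To prove our main result (Theorem~\ref{thm:main}) we extend demand from item prices to arbitrary bundle prices, in such a way that the Williams--Daly--Zachary conditions hold. Two facts make this possible. Lemma~\ref{lem:second} shows that curvature is the only obstruction at order two. It is a discrete analogue of the theorem that Killing tensors on Euclidean space are generated by rigid motions \citep{thompson}. Lemma~\ref{lem:collapse} shows that there is no obstruction at higher orders. The formula for curvature is modeled on the very weak form of the Hessian determinant; see \citet{LP}. The global result (Theorem~\ref{thm:global}) uses the path construction of \citet{rockafellar} and \citet{rochet}, here to recover a density of marginal consumers.

\section{Results}

\subsection{Notation}
Let $X$ be a nonempty finite set of items, and let $K_0=\{0,1\}^X$. The set of feasible \df{bundles} is a finite set $K$ with $K_0\subseteq K\subseteq \mathbf{Z}^X$. The leading case is $K=K_0$. At prices $p$, bundle $A$ costs $\ip{p,A}$. A \df{valuation} is a vector $v\in\R^K$, and $D_v(p)$ is the set of bundles that maximize $v_A-\ip{p,A}$.

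Smooth means infinitely differentiable. We write $e_i$ for the $i$th unit vector, $\pa_i$ for the derivative with respect to $p_i$, and $\pa_a$ for the derivative in the direction $a\in\R^X$.

\subsection{Rationalizable demand}

A \df{random demand} is a smooth function $\rho:\R^X_{++}\to\R^K_+$ with $\sum_A\rho_A=1$. Its \df{mean demand} is $x(p)=\sum_A\rho_A(p)A$. A probability measure $\mu$ on $\R^K$ \df{rationalizes} $\rho$ on a set $V$ of prices if
\[
\rho_A(p)=\mu\{v:A\in D_v(p)\}\qquad\text{for all }A\in K,\ p\in V.
\]
Ties then have probability zero at each $p\in V$.

For $a,b\in\R^X$, let $m_{ab}(p)=\sum_A\rho_A(p)\ip{a,A}\ip{b,A}$. The \df{curvature} of $\rho$ at $p$ is
\[
R_p(a,b)=2\pa_a\pa_b m_{ab}(p)-\pa_a^2m_{bb}(p)-\pa_b^2m_{aa}(p).
\]
For a set $T=\{A,B,C\}$ of three bundles, let
\[
[T]_{ab}=\bigl|\ip{a,B-A}\ip{b,C-A}-\ip{b,B-A}\ip{a,C-A}\bigr|.
\]
This is twice the area of the triangle $T$ in the coordinates $\ip{a,\cdot}$ and $\ip{b,\cdot}$.

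A random demand $\rho$
\begin{itemize}
\item is \df{locally rationalizable} if every price has a neighborhood on which $\rho$ is rationalized by a measure with a continuous, strictly positive density;
\item satisfies the \df{law of demand} if for every $p$ there are weights $w_{AB}>0$, one for each unordered pair of bundles, such that
\begin{equation}\label{eq:law}
\nabla\rho_A(p)=\sum_{B\neq A}w_{AB}(B-A)\qquad\text{for all }A\in K;
\end{equation}
\item has \df{positive curvature} if for every $p$ there are weights $w_T>0$, one for each set of three bundles, such that
\begin{equation}\label{eq:curv}
R_p(a,b)=\sum_{|T|=3}w_T\,[T]_{ab}^2\qquad\text{for all }a,b\in\R^X.
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:main}
A strictly positive random demand is locally rationalizable iff it satisfies the law of demand and has positive curvature.
\end{theorem}

Strict positivity is clearly necessary for local rationalizability. At any given price, each of the two properties is a finite linear system with at most $|K|^3$ unknowns.

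Equation~\eqref{eq:law} says that a price change $dp$ moves a net mass $w_{AB}\ip{dp,B-A}$ of consumers from $B$ to $A$. It implies that the Jacobian of mean demand is symmetric:
\begin{equation}\label{eq:mean}
x'(p)=-\sum_{\{A,B\}}w_{AB}\,(A-B)\otimes(A-B).
\end{equation}
To interpret \eqref{eq:curv}, let $K=K_0$ and $i\neq j$. Using $\pa_ix_j=\pa_jx_i$, we obtain
\[
R_p(e_i,e_j)=-\pa_i\pa_j\Pr(\text{exactly one of $i$ and $j$ is bought}).
\]
So this probability must have a negative cross derivative. With two items, that is the whole content of positive curvature.

\begin{remark}
The density requirement only accounts for the strictness of the inequalities. By the \df{weak form} of either property we mean the same statement with nonnegative weights. By Lemma~\ref{lem:approx} below, the weak forms hold on any open set where $\rho$ is rationalized by any measure at all. Conversely, if they hold everywhere, then by Theorem~\ref{thm:main} mixing $\rho$ with an arbitrarily small share of logit demand makes it locally rationalizable.
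\end{remark}

If only the total sales of each item are observed, curvature has no local implications.

\begin{corollary}\label{cor:mean}
A smooth function $x:\R^X_{++}\to\R^X$ is, near every price, the mean demand of a distribution of valuations with a continuous, strictly positive density iff, for every $p$, the point $x(p)$ is interior to the convex hull of $K$ and \eqref{eq:mean} holds with strictly positive weights.
\end{corollary}

\subsection{Identification}

The \df{surplus function} of a finite measure $\mu$ on $\R^K$ is
\[
G^\mu(y)=\int\bigl[\max_A(v_A+y_A)-\max_Av_A\bigr]\,d\mu(v),\qquad y\in\R^K.
\]
Here $-y_A$ is a price for the bundle $A$. Item prices correspond to the vectors $y(p)=(-\ip{p,A})_{A\in K}$. If $\mu$ has a density, then $\pa G^\mu/\pa y_A$ is the mass of consumers who choose $A$. For a smooth function $G$ and a nonempty $T\subseteq K$, put
\[
\Delta_TG=(-1)^{|T|-1}\Bigl(\prod_{A\in T}\frac{\pa}{\pa y_A}\Bigr)G.
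\]
Call $\mu$ \df{regular} if it has a smooth, strictly positive density and $G^\mu$ is smooth. Its \df{tie densities} at $p$ are the numbers $\Delta_TG^\mu(y(p))$ for $|T|\geq2$. In particular, the tie density of $\{A,B\}$ is the rate at which a surcharge on the bundle $B$ alone raises the demand for $A$.

\begin{theorem}\label{thm:identify}
Let $\rho$ be a locally rationalizable random demand, and fix $p$. Strictly positive numbers $(w_T)_{|T|\geq2}$ are the tie densities at $p$ of a regular measure that rationalizes $\rho$ near $p$ iff they satisfy \eqref{eq:law} and \eqref{eq:curv}.
\end{theorem}

Sharp local bounds on the marginal effect of a bundle surcharge are therefore given by a linear program. Local data leave the positive tie densities of four or more bundles unrestricted.

\subsection{Global rationalizability}

Say that $\rho$ is \df{rationalizable} if a single probability measure, with or without a density, rationalizes it on all of $\R^X_{++}$. In this subsection $X=\{1,2\}$ and $K=K_0$. Label the bundles $0$, $e_1$, $e_2$ and $e_1+e_2$ as $0,1,2,3$. Define
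\[
\underline s=\max\{0,-\pa_2x_1\},\qquad
\overline s=\min\{\pa_1\rho_0,\ \pa_2\rho_0,\ -\pa_1\rho_3,\ -\pa_2\rho_3\}.
\]
A \df{path} is a finite, possibly empty, sequence of consecutive segments in $\R^2_{++}$, along each of which only one price changes. Its \df{cost} $c(\gamma)$ is the integral, with respect to length, of $\pa_1\pa_2\rho_0$ over the segments where a price rises, plus that of $\pa_1\pa_2\rho_3$ over the segments where a price falls.

\begin{theorem}\label{thm:global}
A random demand on $\{0,1\}^2$ is rationalizable iff $\pa_2x_1=\pa_1x_2$, $\lim_{t\to\infty}\rho_0(t,t)=1$, and
\begin{equation}\label{eq:path}
\underline s(q)\leq\overline s(p)+c(\gamma)
\end{equation}
for all $p,q$ and every path $\gamma$ from $p$ to $q$.
\end{theorem}

For a single consumer, \citet{CE} use the theorem of \citet{SY} to reduce a condition on long cycles to a condition on pairs of prices. No such reduction is available for a population.

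\begin{theorem}\label{thm:nofinite}
For every $k$ there is a random demand on $\{0,1\}^2$ that is locally rationalizable, and can be rationalized on a neighborhood of any set of $k$ prices, but is not rationalizable.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

A \df{potential} is a smooth function $G$ on an open subset of $\R^K$ whose partial derivatives $G_A$ add up to a constant. Subscripts on $G$ that are bundles denote derivatives. Curvature is defined, by the same formula, for any smooth $\R^K$-valued function $\rho$. With $k_A=\ip{b,A}a-\ip{a,A}b$, it can be written as
\begin{equation}\label{eq:curv2}
R_p(a,b)=-\sum_A\nabla^2\rho_A(p)[k_A,k_A].
\end{equation}

\begin{lemma}\label{lem:potential}
If $G$ is a potential and $\rho(p)=\nabla G(y(p))$, then \eqref{eq:law} and \eqref{eq:curv} hold with $w_T=\Delta_TG(y(p))$.
\end{lemma}

\begin{proof}
Since $\sum_BG_{AB}=0$, we have $\nabla\rho_A=-\sum_BG_{AB}B=-\sum_{B\neq A}G_{AB}(B-A)$. This is \eqref{eq:law}.

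Let $\omega(A,B)=\ip{k_A,B}$, which is antisymmetric. By \eqref{eq:curv2},
\[
R_p(a,b)=\sum_{A,B,C}G_{ABC}\,\omega(C,A)\,\omega(A,B).
\]
Now consider
\[
\sum_{A,B,C}G_{ABC}\bigl(\omega(A,B)+\omega(B,C)+\omega(C,A)\bigr)^2.
\]
The expression in parentheses is zero if two bundles coincide, and is $\pm[\{A,B,C\}]_{ab}$ otherwise. So the sum equals $6\sum_Tw_T[T]_{ab}^2$. On expanding the square, each squared term omits one index, and sums to zero because $\sum_CG_{ABC}=0$. The cross terms contribute $6R_p(a,b)$.
\end{proof}

The \df{logit demand} with valuation $v$ and scale $\tau>0$ is the random demand $\pi$ with $\pi_A(p)$ proportional to $\exp((v_A-\ip{p,A})/\tau)$. It is rationalized by adding independent Gumbel shocks to $v$, and its potential is $\tau\log\sum_A\exp((v_A+y_A)/\tau)$. By Lemma~\ref{lem:potential}, it satisfies \eqref{eq:law} and \eqref{eq:curv} with
\[
w_{AB}=\pi_A\pi_B/\tau,\qquad w_{\{A,B,C\}}=2\pi_A\pi_B\pi_C/\tau^2.
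\]

\begin{lemma}\label{lem:approx}
Let $\mu$ be a finite measure under which ties are null at each price in an open set $V$. Suppose that $\rho_A(p)=\mu\{v:A\in D_v(p)\}$ is smooth on $V$ for each $A$. Then $\rho$ is a limit of nonnegative mixtures of logit demands, locally uniformly on $V$ together with first and second derivatives. In particular, it satisfies the weak forms of both properties on $V$.
\end{lemma}

\begin{proof}
Let $\rho^\tau$ be the integral against $\mu$ of the logit demands of scale $\tau$, and let $\eta_\delta$ be a mollifier of radius $\delta$. A translate of a logit demand is a logit demand, so $\rho^\tau*\eta_\delta$ is a mixture of logit demands. As $\tau\to0$, $\rho^\tau\to\rho$ boundedly and pointwise on $V$. Hence, on a compact subset of $V$ and for small $\delta$, $\rho^\tau*\eta_\delta\to\rho*\eta_\delta$ with all derivatives. Now let $\delta\to0$.

Each weak form says that a linear function of the derivatives of $\rho$ lies in a finitely generated, hence closed, convex cone. It is therefore preserved by these mixtures and limits.
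\end{proof}

For the rest of this section fix a price $p^*$. Replacing $p$ by $p-p^*$ and $v_A$ by $v_A-\ip{p^*,A}$, we may suppose that $p^*=0$.

If $g\geq0$ is a smooth density with compact support, of any mass, then its surplus function $G^g$ is a potential, and
\begin{equation}\label{eq:ties}
\Delta_TG^g(y)=\int_{\R}\int_{\{u_B\leq t,\ B\notin T\}}g(u-y)\big|_{u_A=t,\ A\in T}\;du_{K\setminus T}\,dt.
\end{equation}
For a singleton $T$ this is the formula for a choice probability. Each further derivative follows from the fundamental theorem of calculus.

\begin{lemma}\label{lem:necessity}
A locally rationalizable random demand satisfies the law of demand and has positive curvature.
\end{lemma}

\begin{proof}
The rationalizing density dominates a smooth, compactly supported $g\geq0$ with $g(0)>0$. By \eqref{eq:ties} and Lemma~\ref{lem:potential}, the demand generated by $g$ satisfies \eqref{eq:law} and \eqref{eq:curv} at $0$ with strictly positive weights. The demand generated by the rest of the measure is smooth near $0$, so by Lemma~\ref{lem:approx} it satisfies them with nonnegative weights. Add the two sets of weights.
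\end{proof}

For sufficiency, we start with a local form of the Williams--Daly--Zachary theorem; compare \citet{KR}. We include a proof because we need a smooth density.

\begin{lemma}\label{lem:wdz}
Let $G$ be a potential defined near $0$, with $\sum_AG_A=1$ and $\Delta_TG(0)>0$ for every nonempty $T\subseteq K$. Then $\nabla G=\nabla G^\mu$ near $0$ for a regular probability measure $\mu$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be a family of nonempty subsets of $K$ that is closed under taking nonempty subsets. Let $H$ be a potential with $\Delta_TH(0)>0$ for $T\in\mathcal T$, and $\Delta_TH=0$ near $0$ for all other $T$. We claim that $\nabla H=\nabla G^g$ near $0$ for some smooth, compactly supported $g\geq0$.

The proof is by induction on $|\mathcal T|$. If $\mathcal T$ is empty, take $g=0$. Otherwise choose a maximal $T\in\mathcal T$ and some $C\in T$. The function $\phi=\Delta_TH$ is positive near $0$. By maximality it does not depend on $y_B$ for $B\notin T$, and its partial derivatives add up to zero. So it depends only on the differences $y_A-y_C$ for $A\in T$, and we regard it as defined whenever these are small.

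Let $\eta$ be a smooth probability density supported in $[-1,1]$. Let $\chi\geq0$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. For small $\ep>0$, put
\[
g(v)=\phi(-v)\,\eta(v_C)\prod_{A\in T\setminus\{C\}}\chi\Bigl(\frac{v_A-v_C}{\ep}\Bigr)\prod_{B\notin T}\eta(v_B+5).
\]
For $y$ near $0$, no bundle outside $T$ is chosen under $g$. Hence $\Delta_SG^g=0$ near $0$ when $S\not\subseteq T$. By \eqref{eq:ties}, $\Delta_TG^g=\phi$ near $0$. If $S\subsetneq T$, then $\Delta_SG^g(0)=O(\ep)$: the integrand in \eqref{eq:ties} and its support are bounded, and each $u_B$ with $B\in T\setminus S$ must lie within $2\ep$ of $t$. So for small $\ep$ the induction hypothesis applies to $H-G^g$ and $\mathcal T\setminus\{T\}$. This proves the claim.

Apply the claim to $H=G-\delta\log\sum_Ae^{y_A}$, with $\delta>0$ small. Let the density of $\mu$ be the resulting $g$ plus $\delta$ times the density of independent standard Gumbel variables. Then $\mu$ is regular, $\nabla G^\mu=\nabla G$ near $0$, and the mass of $\mu$ is $\sum_AG_A=1$.
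\end{proof}

It remains to find such a potential with $\nabla G(y(p))=\rho(p)$. The next observation is used twice, to pass from $K_0$ to $K$.

\begin{lemma}\label{lem:cube}
Let $M$ be a symmetric bilinear form on $\R^X$, and let $P\in\mathbf Z^X$. If $M[B-P,B-P]=0$ for all $B\in K_0$, then $M=0$.
\end{lemma}

\begin{proof}
Taking mixed second differences in $B$ gives $M_{ij}=0$ for $i\neq j$. First differences then give $M_{ii}(1-2P_i)=0$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $r$ be a smooth $\R^K$-valued function of $p$ near $0$. Suppose that $\sum_Ar_A=0$, that $\sum_Ar_AA$ has a symmetric Jacobian near $0$, and that the curvature of $r$ at $0$ vanishes. Then there are numbers $c_{AB}=-c_{BA}$ such that
\[
\nabla^2r_A(0)=\sum_Bc_{AB}\,(B-A)\otimes(B-A)\qquad\text{for all }A.
\]
\end{lemma}

\begin{proof}
A \df{field} is a function $\Theta(A,\xi)$ on $K\times\R^X$ that is a quadratic form in $\xi$. Put $L(\Theta)=\sum_A\Theta(A,\nabla)r_A(0)$, where $\Theta(A,\nabla)$ is obtained by substituting $\pa_i$ for $\xi_i$. By linear duality, it suffices to show that $L(\Theta)=0$ whenever
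\begin{equation}\label{eq:killing}
\Theta(A,A-B)=\Theta(B,A-B)\qquad\text{for all }A,B\in K.
\end{equation}
Call a function of the form $\ip{NA+c,\xi}$, with $N$ a skew-symmetric matrix and $c\in\R^X$, \df{rigid}. Let $\mathcal K$ be the span of the products of two rigid functions. Every field in $\mathcal K$ satisfies \eqref{eq:killing}. We show that $L$ vanishes on $\mathcal K$, and that every solution of \eqref{eq:killing} is in $\mathcal K$.

The rigid functions are spanned by the functions $\ip{c,\xi}$ and
\[
\ell_{ab}=\ip{b,A}\ip{a,\xi}-\ip{a,A}\ip{b,\xi}.
\]
The three hypotheses on $r$ imply, in turn, that $L$ vanishes on $\ip{c,\xi}\ip{d,\xi}$, on $\ell_{ab}\ip{c,\xi}$, and on $\ell_{ab}^2$. Polarizing the last of these gives $L(\ell_{ab}\ell_{cd})=L(\ell_{ad}\ell_{bc})$. So $L$ takes the same value on the three terms of the identity
\[
\ell_{ab}\ell_{cd}+\ell_{ac}\ell_{db}+\ell_{ad}\ell_{bc}=0,
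\]
and that value is zero. Thus $L$ vanishes on $\mathcal K$.

Now let $\Theta$ satisfy \eqref{eq:killing}. For $A\in K_0$ put $\sigma_i=2A_i-1\in\{-1,1\}$, and substitute $\xi_i=\sigma_is_i$. There is a unique expansion
\[
\Theta(A,\xi)=\sum_{F\subseteq X}\sigma^Fq_F(s),\qquad\sigma^F=\prod_{i\in F}\sigma_i,
\]
in which each $q_F$ is a quadratic form. In these variables the rigid functions include $\sigma_is_i$ and $\sigma_i\sigma_j(s_i-s_j)$.

Apply \eqref{eq:killing} to the bundles $A,B\in K_0$ that differ exactly on a set $S\subseteq X$. It says that the sum of $\sigma^Fq_F(1_S)$, over those $F$ with $|F\cap S|$ odd, is zero for every $\sigma$. Hence
\[
q_F(1_S)=0\qquad\text{whenever $|F\cap S|$ is odd.}
\]
Fix a nonempty $F$. Taking $S=\{i\}$, $\{i,k\}$ and $\{i,k,l\}$, with $i\in F$ and $k,l\notin F$, shows that $q_F$ has the form
\[
q_F(s)=\sum_{k\notin F}\alpha_ks_k\Bigl(s_k-\sum_{i\in F}s_i\Bigr)+\sum_{\{i,j\}\subseteq F}\beta_{ij}s_is_j,
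\]
where the second sum is over pairs of distinct items.

Suppose that $|F|\geq3$. Taking $S=\{i,j,m\}\subseteq F$ gives $\beta_{ij}+\beta_{im}+\beta_{jm}=0$. Adding $k\notin F$ to $S$ then gives $\alpha_k=0$. If $|F|\geq4$, the equations for the four triples in a four-element set show that $\beta$ takes equal values on disjoint pairs. If $|F|\geq5$, it follows that $\beta$ is constant, so $q_F=0$. In the remaining cases, $q_F$ is a linear combination of the forms listed below.
\[
\begin{array}{ll}
F=\varnothing: & s_k^2\ \text{ and }\ (s_k-s_l)^2;\\
F=\{i\}: & s_k(s_k-s_i),\quad k\notin F;\\
F=\{i,j\}: & s_is_j\ \text{ and }\ (s_k-s_i)(s_k-s_j),\quad k\notin F;\\
|F|=3: & s_i(s_j-s_m),\quad \{i,j,m\}=F;\\
|F|=4: & (s_i-s_j)(s_m-s_h),\quad \{i,j,m,h\}=F.
\end{array}
\]
Each listed form, multiplied by $\sigma^F$, is a product of two rigid functions. So after subtracting an element of $\mathcal K$, we may assume that $\Theta(B,\cdot)=0$ for all $B\in K_0$. For any $P\in K$, \eqref{eq:killing} and Lemma~\ref{lem:cube} then give $\Theta(P,\cdot)=0$.
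\end{proof}

Let $W$ be the space of linear forms in $y$ whose coefficients add up to zero. Let $Z\subseteq W$ consist of those forms that also vanish at every $y(p)$. We write $Z^jW^l$ for the span of the products of $j$ forms from $Z$ and $l$ forms from $W$. Adding an element of $Z^2W^l$ to a potential changes neither the sum of its partial derivatives nor its gradient at the points $y(p)$. The next lemma says that these unobservable changes control all ties among four or more bundles.

\begin{lemma}\label{lem:collapse}
Let $m\geq2$, and let a real number $c_T$ be given for each $T\subseteq K$ with $|T|=m$. There is $Q\in W^m$ with $\Delta_TQ=c_T$ for all such $T$. If $m\geq3$ we can take $Q\in ZW^{m-1}$, and if $m\geq4$ we can take $Q\in Z^2W^{m-2}$.
\end{lemma}

\begin{proof}
Write $\equiv$ for equality modulo monomials that are divisible by some $y_A^2$. It suffices to show that each monomial $y^T=\prod_{A\in T}y_A$ of degree $m$ is equivalent to an element of the required space. We have $(y_A-y_B)^2\equiv-2y_Ay_B$, and $y^T(y_C-y_A)\equiv y^{T\cup\{C\}}$ for $A\in T$ and $C\notin T$. This proves the first assertion.

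We claim that every cubic form is equivalent to a sum of terms $zz'y_A$ with $z,z'\in Z$. The claim implies the other assertions. For $m=3$, replace $z'y_A$ by an equivalent element of $W^2$. For $m\geq4$, the claim makes $y^T$ equivalent to a sum of terms $zz'f$, with $f$ of degree $m-2\geq2$, and we replace $f$ by an equivalent element of $W^{m-2}$.

To prove the claim, let $\nu$ be a linear functional on cubic forms that vanishes on every $y_A^2y_B$ and every $zz'y_A$. We must show that $\nu=0$. Regard $\nu$ as a symmetric trilinear function of linear forms, and write $A$ for the argument $y_A$. For $C\in\R^X$ let
\[
\lambda_C=y_0+\sum_iC_i(y_{e_i}-y_0),
\]
and for $C\in K$ let $z_C=y_C-\lambda_C\in Z$. Since $\nu(A,z_C,z_E)=0$, we have the following implication for each $A$:
\begin{equation}\label{eq:span}
\nu(A,B,\cdot)=0\text{ for all }B\in\{0\}\cup\{e_i:i\in X\}\quad\Longrightarrow\quad\nu(A,\cdot,\cdot)=0.
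\end{equation}
It holds whether the free arguments range over $K_0$ or over $K$.

First we show that $\nu$ vanishes on triples from $K_0$. Suppose that $A,B,C,E$ are distinct bundles with $A+E=B+C$, so that $z=y_A+y_E-y_B-y_C\in Z$. Let $\nu_A$ be the value of $\nu$ on the three bundles other than $A$, and define $\nu_B,\nu_C,\nu_E$ similarly. Evaluating $\nu(z,z,\cdot)=0$ at the four bundles yields
\[
\nu_A=\nu_E=\nu_B+\nu_C,\qquad\nu_B=\nu_C=\nu_A+\nu_E.
\]
So all four values are zero. If $C\in K_0\setminus\{0,e_i\}$, then $0$, $e_i$ and $C$ belong to such a parallelogram, whose fourth vertex is $C+e_i$ or $C-e_i$. Hence $\nu(0,e_i,\cdot)=0$ on $K_0$, and by \eqref{eq:span}, $\nu(0,\cdot,\cdot)=0$ on $K_0$. By the symmetry of the cube, the same is true with any of its vertices in place of $0$.

Next fix $P\in K$, and let $\phi(B,C)=\nu(\lambda_B,\lambda_C,P)$. This function is symmetric, and affine in each argument. For $B,C\in K_0$, the previous paragraph gives
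\[
0=\nu(B,z_C,z_P)=\nu(B,z_C,P),\qquad0=\nu(B,z_P,z_P)=-2\nu(B,\lambda_P,P).
\]
The first equation shows that $\phi(B,C)=\nu(B,C,P)$ on $K_0\times K_0$. The second shows that $\phi(\cdot,P)=0$, so $\phi(B,C)=M[B-P,C-P]$ for a symmetric bilinear form $M$. Since $\nu(B,B,P)=0$, Lemma~\ref{lem:cube} gives $M=0$. Thus $\nu(B,C,\cdot)=0$ on $K$ for all $B,C\in K_0$. Applying \eqref{eq:span} twice yields $\nu=0$.
\end{proof}

We can now finish the proof. Let $\rho$ be strictly positive and satisfy both properties. Choose positive weights $w_T$ for $|T|=2,3$ that satisfy \eqref{eq:law} and \eqref{eq:curv} at $p=0$. Choose arbitrary positive $w_T$ for $|T|\geq4$. Put
\[
Q_1=\sum_A\rho_A(0)y_A,\qquad Q_2=\tfrac12\sum_{\{A,B\}}w_{AB}(y_A-y_B)^2,
\]
and use Lemma~\ref{lem:collapse} to choose $Q_3\in W^3$ with $\Delta_TQ_3=w_T$ for $|T|=3$. Let
\[
r(p)=\rho(p)-\nabla(Q_1+Q_2+Q_3)(y(p)).
\]
By Lemma~\ref{lem:potential} and \eqref{eq:mean}, $r$ satisfies the hypotheses of Lemma~\ref{lem:second}, and it vanishes at $0$ together with its first derivatives. Take the numbers $c_{AB}$ from that lemma, and add
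\[
\tfrac16\sum_{\{A,B\}}c_{AB}(y_A-y_B)^3
\]
to $Q_3$. This leaves $\Delta_TQ_3$ unchanged for $|T|=3$, and it cancels the Hessian of each $r_A$ at $0$. So now $r(p)=O(|p|^3)$.

Since $\sum_Ar_AA$ has a symmetric Jacobian, there is a smooth $U$ near $0$ with $U(0)=0$ and $\nabla U=-\sum_Ar_AA$. Every $y\in\R^K$ can be written uniquely as
\begin{equation}\label{eq:split}
y=c\mathbf 1+y(p)+y^\perp,
\end{equation}
where $y^\perp$ is orthogonal to the constant vector $\mathbf 1$ and to the range of $y(\cdot)$. Define
\[
H(y)=U(p)+\ip{r(p),y^\perp}.
\]
The partial derivatives of $H$ add up to zero, and $H(y)=O(|y|^4)$. Differentiating along each of the three summands in \eqref{eq:split} shows that $\nabla H(y(p))=r(p)$.

Finally, for $4\leq m\leq|K|$, use Lemma~\ref{lem:collapse} to choose $Q_m\in Z^2W^{m-2}$ with $\Delta_TQ_m=w_T-\Delta_TH(0)$ for $|T|=m$. Let $G=H+\sum_mQ_m$. Then $\sum_AG_A=1$, and $\nabla G(y(p))=\rho(p)$ near $0$. Moreover $G_A(0)=\rho_A(0)>0$, and $\Delta_TG(0)=w_T>0$ for $|T|\geq2$. The measure provided by Lemma~\ref{lem:wdz} rationalizes $\rho$ near $0$. \qed

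\section{Proofs of Corollary~\ref{cor:mean} and Theorem~\ref{thm:identify}}

\subsection{Proof of Corollary~\ref{cor:mean}}
Under a positive density every bundle is chosen with positive probability, so mean demand is interior. The proofs of Lemmas~\ref{lem:approx} and~\ref{lem:necessity}, applied to $x$ in place of $\rho$, give \eqref{eq:mean} with positive weights.

Conversely, normalize the given price to $0$. Write $x(0)=\sum_A\pi_AA$ with a strictly positive probability vector $\pi$. Let $Q_1=\sum_A\pi_Ay_A$, and define $Q_2$ as above from the weights in \eqref{eq:mean} at $0$. Let $U$ satisfy $U(0)=0$ and $\nabla U=-x$. Using \eqref{eq:split}, put
\[
H(y)=U(p)-(Q_1+Q_2)(y(p))=O(|y|^3).
\]
By Lemma~\ref{lem:collapse}, there are $Q_m\in ZW^{m-1}$ for $3\leq m\leq|K|$ such that $G=H+\sum_mQ_m$ satisfies the hypotheses of Lemma~\ref{lem:wdz}. These $Q_m$ vanish at each $y(p)$, so $G(y(p))=U(p)$. The resulting measure has mean demand $-\nabla U=x$ near $0$. \qed

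\subsection{Proof of Theorem~\ref{thm:identify}}
Necessity is Lemma~\ref{lem:potential}, applied to $G^\mu$. For sufficiency, the proof of Theorem~\ref{thm:main} starts from any positive numbers $w_T$ that satisfy \eqref{eq:law} and \eqref{eq:curv}, and produces a regular rationalization with exactly those tie densities. \qed

\section{Proof of Theorem~\ref{thm:global}}

We return to the original price coordinates. Suppose that $\pa_2x_1=\pa_1x_2$. Direct substitution shows that the real solutions of \eqref{eq:law} form a family with one parameter $s$:
\begin{equation}\label{eq:weights}
\begin{aligned}
w_{03}&=s, & w_{01}&=\pa_1\rho_0-s, & w_{23}&=-\pa_1\rho_3-s,\\
w_{12}&=s+\pa_2x_1,\quad & w_{02}&=\pa_2\rho_0-s,\quad & w_{13}&=-\pa_2\rho_3-s.
\end{aligned}
\end{equation}
Call a locally Lipschitz function $s(p)$ \df{admissible} if these six weights are nonnegative and, almost everywhere,
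\begin{equation}\label{eq:mono}
\pa_2w_{01}\geq0,\qquad\pa_1w_{02}\geq0,\qquad-\pa_2w_{23}\geq0,\qquad-\pa_1w_{13}\geq0.
\end{equation}

\begin{lemma}\label{lem:admissible}
Suppose that $\pa_2x_1=\pa_1x_2$. An admissible function exists iff \eqref{eq:path} holds for all paths.
\end{lemma}

\begin{proof}
Admissibility says that $\underline s\leq s\leq\overline s$, and that
\[
-\pa_1\pa_2\rho_3\leq\pa_is\leq\pa_1\pa_2\rho_0\qquad(i=1,2)
\]
almost everywhere. The latter is equivalent to $s(q)\leq s(p)+c(\gamma)$ for every path $\gamma$ from $p$ to $q$. So admissibility implies \eqref{eq:path}.

Conversely, let $s(q)$ be the infimum of $\overline s(p)+c(\gamma)$ over all $p$ and all paths $\gamma$ from $p$ to $q$. Then $s\geq\underline s$ by \eqref{eq:path}, and the empty path gives $s\leq\overline s$. Concatenating paths gives $s(q)\leq s(p)+c(\gamma)$, which also shows that $s$ is locally Lipschitz.
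\end{proof}

Necessity now follows. For a logit demand $\pi$, the weights $w_{AB}=\pi_A\pi_B/\tau$ satisfy \eqref{eq:mono}, because $\pi_A$ falls with the price of each item in $A$ and rises with the price of each item not in $A$. So logit demands satisfy symmetry and \eqref{eq:path}. For a given path, \eqref{eq:path} is a system of eight inequalities that are linear in the derivatives of $\rho$. By Lemma~\ref{lem:approx}, symmetry and \eqref{eq:path} therefore hold for every rationalizable random demand. The limit condition holds because valuations are finite.

Sufficiency takes two more lemmas.

\begin{lemma}\label{lem:ae}
If $\mu$ rationalizes a random demand at almost every price in an open set, then it does so at every price in that set.
\end{lemma}

\begin{proof}
The convex function $p\mapsto G^\mu(y(p))$ has gradient $-x(p)$ almost everywhere in the set. As $x$ is continuous, the function is differentiable throughout the set. Its derivative in the direction $a$ is the integral of $\max_{A\in D_v(p)}\ip{-a,A}$. Comparing $a=e_i$ with $a=-e_i$ shows that $D_v(p)$ is almost surely a singleton. The choice probabilities under $\mu$ are then continuous, by dominated convergence.
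\end{proof}

\begin{lemma}\label{lem:square}
If $\pa_2x_1=\pa_1x_2$ and $s$ is admissible, then $\rho$ can be rationalized on the square $\Omega=(1/N,N)^2$, for every $N>1$.
\end{lemma}

\begin{proof}
A valuation divides the plane into convex polygonal regions, one for each bundle. The boundary between the regions of $A$ and $B$ has normal $B-A$, pointing into the region of $A$. Let $\lambda_{AB}$ be length on this boundary, divided by $|B-A|$. The indicator of the region of $A$ has distributional gradient $\sum_B(B-A)\lambda_{AB}$. We shall construct a population over which $\lambda_{AB}$ integrates to $w_{AB}(p)\,dp$ on $\Omega$.

By \eqref{eq:weights}, $\pa_2w_{01}-\pa_2w_{23}=\pa_1w_{02}-\pa_1w_{13}$. So the four quantities in \eqref{eq:mono} are the row and column sums of a nonnegative two-by-two table, such as their product table. That is, there are bounded measurable functions $f_A\geq0$ on $\Omega$ with
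\begin{equation}\label{eq:table}
\begin{aligned}
\pa_2w_{01}&=f_0+f_1,\qquad & -\pa_2w_{23}&=f_2+f_3,\\
\pa_1w_{02}&=f_0+f_2, & -\pa_1w_{13}&=f_1+f_3.
\end{aligned}
\end{equation}
The equality of the mixed partial derivatives of $\rho_0$, and of $\rho_1$, then gives
\begin{equation}\label{eq:flow}
(\pa_1-\pa_2)w_{03}=f_1-f_2,\qquad(\pa_1+\pa_2)w_{12}=f_3-f_0.
\end{equation}

We use two kinds of consumers, each described by a segment $[a,b]$ in the plane.
\begin{itemize}
\item If $b-a$ is a nonnegative multiple of $(1,-1)$, take $v=(0,a_1,b_2,a_1+a_2)$. The segment is the boundary between $0$ and $3$. The boundaries $01$ and $13$ are the rays going up and left from $a$. The boundaries $02$ and $23$ are the rays going right and down from $b$.
\item If $b-a$ is a nonnegative multiple of $(1,1)$, take $v=(0,b_1,b_2,a_1+b_2)$. The segment is the boundary between $1$ and $2$. The boundaries $13$ and $23$ go left and down from $a$. The boundaries $01$ and $02$ go up and right from $b$.
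\end{itemize}

Consider a chord of $\Omega$ with slope $-1$, parametrized by $p_1\in[\alpha,\beta]$. Define two measures on it,
\[
w_{03}(\alpha)\delta_\alpha+f_1\,dp_1\qquad\text{and}\qquad f_2\,dp_1+w_{03}(\beta)\delta_\beta,
\]
where $\delta_\alpha$ and $\delta_\beta$ are point masses. By \eqref{eq:flow}, for almost every chord they have the same mass, and their distribution functions differ by $w_{03}\geq0$ on $[\alpha,\beta)$. Match equal quantiles, drawing $a$ from the first measure and $b$ from the second. Then $a_1\leq b_1$, and the mass of segments with $a_1\leq p_1<b_1$ is $w_{03}$. The matching depends measurably on the chord. Integrating over $p_1+p_2$ gives a finite measure of consumers of the first kind, whose $03$ boundaries have density $w_{03}$. Inside $\Omega$, their endpoints $a$ and $b$ have densities $f_1$ and $f_2$.

The same construction on chords with slope $1$ gives consumers of the second kind. Their $12$ boundaries have density $w_{12}$, and their endpoints $a$ and $b$ have densities $f_3$ and $f_0$ inside $\Omega$.

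Rays that start from an endpoint on the edge of $\Omega$ do not meet $\Omega$. So by \eqref{eq:table}, the density of $01$ boundaries obtained so far is
\[
\int_{1/N}^{p_2}(f_0+f_1)(p_1,t)\,dt=w_{01}(p)-w_{01}(p_1,1/N).
\]
The shortfall is a nonnegative function of $p_1$ alone. Make it up with consumers who, on $\Omega$, choose only between $0$ and $1$, and whose threshold prices have that function as a density. Treat the boundaries $02$, $13$ and $23$ in the same way.

Let $\rho'_A(p)$ be the mass of all these consumers with $A\in D_v(p)$. By \eqref{eq:law}, $\rho_A-\rho'_A$ has zero distributional gradient on $\Omega$, so it equals a constant $\kappa_A$ almost everywhere. We claim that $\kappa_A\geq0$. Let $q^A$ be the corner of $\Omega$ at which the items in $A$ cost $N$ and the others cost $1/N$. A consumer with $A\in D_v(q^A)$ demands only $A$ throughout $\Omega$. But almost every consumer we have constructed has a tie somewhere in $\Omega$. Such a consumer does not demand $A$ at $q^A$, or near it. Hence $\rho'_A(p)\to0$ as $p\to q^A$, and $\kappa_A=\rho_A(q^A)\geq0$.

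For each $A$, add a mass $\kappa_A$ of consumers who demand only $A$ on $\Omega$. The resulting measure generates $\rho$ almost everywhere on $\Omega$. Ties are null at almost every price, so its mass is one. Lemma~\ref{lem:ae} completes the proof.
\end{proof}

Now suppose that $\rho$ satisfies the conditions of the theorem. By Lemmas~\ref{lem:admissible} and~\ref{lem:square}, for each integer $N>1$ some $\mu_N$ rationalizes $\rho$ on $(1/N,N)^2$. As in \citet{CE}, replace each valuation by its normalized monotone hull, $\max_{B\leq A}v_B-v_0$, where bundles are ordered by inclusion. This does not affect demand at positive prices, and it ensures that $0\leq v_A\leq v_3$ for all $A$. For $1<t<N$ we have
\[
\mu_N\{v_3>2t\}\leq1-\rho_0(t,t).
\]
So the sequence is tight, and a subsequence converges weakly to some $\mu$. The set $\{v:A\in D_v(p)\}$ is closed, so its $\mu$-measure is at least $\rho_A(p)$. Equality holds whenever ties are $\mu$-null at $p$, which is the case for almost every $p$. By Lemma~\ref{lem:ae}, $\mu$ rationalizes $\rho$. \qed

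\section{Proof of Theorem~\ref{thm:nofinite}}

Apply \eqref{eq:path} to rising staircases that approximate the diagonal from $(1,1)$ to $(6,6)$. It follows that every rationalizable random demand satisfies
\[
I(\rho):=\pa_1\rho_0(1,1)+2\int_1^6\pa_1\pa_2\rho_0(t,t)\,dt\geq0.
\]
We construct a demand that violates this inequality, but that can be made rationalizable by a change within any one of $k+1$ disjoint compact sets.

Let $\theta$ be a smooth probability density that is positive exactly on $(2,5)$. Let $\bar\rho$ be the demand generated by an equal mixture of the following three populations, all with $v_0=0$.
\begin{itemize}
\item In the first, $v_3=v_1+v_2$, and $(v_1,v_2)$ has a density $F$ proportional to $\theta(v_1)\theta(v_2)(v_1-v_2)^2$. Here $s=0$ is admissible, and all four quantities in \eqref{eq:mono} equal $F$.
\item In the second, $v_1=v_2=0$, and $v_3/2$ has density $\theta$. Here $s=\frac12\theta((p_1+p_2)/2)$ is admissible, and the other five weights vanish.
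\item The third consists of consumers of the second kind in Lemma~\ref{lem:square}, where $a$ has density $\theta(a_1)\theta(a_2)$ and $b=a+(10,10)$. Here $s=0$ is admissible. We have $-\pa_2w_{23}=-\pa_1w_{13}=\theta(p_1)\theta(p_2)$ and $w_{12}=\int_0^{10}\theta(p_1-t)\theta(p_2-t)\,dt$. Bundle $0$ is never chosen on $(0,12)^2$.
\end{itemize}
Thus $\bar\rho$ is smooth, and the average $s^0$ of the three functions $s$ is admissible for it. On the square $S=[3,4]^2$, all four choice probabilities and all six weights are strictly positive. So are the quantities in \eqref{eq:mono}, except that $\pa_2w_{01}=\pa_1w_{02}=F/3$ vanishes on the diagonal. Finally, $\bar\rho_0$ vanishes near $(1,1)$, and $\pa_1\pa_2\bar\rho_0(t,t)=\theta'(t)/12$ for $1\leq t\leq6$. Hence $I(\bar\rho)=0$.

Choose distinct $t_0,\dots,t_{k+1}\in(3,4)$ and a small $\delta>0$. Let $\psi_j$ be a smooth probability density supported within $\delta$ of $2t_j$. Let $\Psi_j$ satisfy $\Psi_j''=\psi_j$ and vanish to the left of that support. Let $\chi$ be smooth, supported in $[-\delta,\delta]$, and equal to $1$ near $0$. Put
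\begin{align*}
g_j(p)&=\chi(p_1-p_2)\bigl[\Psi_j(p_1+p_2)-\tfrac12\Psi_j(2p_1)-\tfrac12\Psi_j(2p_2)\bigr],\\
h_j(p)&=\chi(p_1-p_2)\bigl[\Psi_j'(p_1+p_2)-\Psi_0'(p_1+p_2)\bigr].
\end{align*}
Since $\Psi_j$ is affine on each side of the support of $\psi_j$, the function $g_j$ vanishes unless $|p_1-p_2|\leq\delta$ and $|p_1+p_2-2t_j|\leq2\delta$. For small $\delta$, the $g_j$ therefore have disjoint supports, and all the $g_j$ and $h_j$ are supported in $S$. On a strip around the diagonal,
\begin{equation}\label{eq:cancel}
\pa_1\pa_2g_j=\psi_j(p_1+p_2),\qquad\pa_1\pa_2(g_j-g_0)=\pa_1h_j=\pa_2h_j.
\end{equation}

Let $z=(1,-1,-1,1)\in\R^K$. For small $\ep>0$, define the random demands
\[
\rho=\bar\rho-\ep g_0z,\qquad\rho^j=\rho+\ep g_jz\quad(j=1,\dots,k+1).
\]
They all have the same mean demand as $\bar\rho$. By \eqref{eq:cancel}, $I(\rho)=-\ep<0$.

On the other hand, $s^0+\ep h_j$ is admissible for $\rho^j$ when $\ep$ is small. Indeed, nothing changes outside $S$. On the strip, $\pa_2w_{01}$ and $\pa_1w_{02}$ are unchanged by \eqref{eq:cancel}. All the remaining inequalities on $S$ held with uniform slack. So each $\rho^j$ is rationalizable, by Lemma~\ref{lem:admissible} and Theorem~\ref{thm:global}. Any $k$ prices avoid the support of some $g_j$ with $j\geq1$, and $\rho=\rho^j$ on a neighborhood of those prices.

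To conclude, mix $\rho$ with a small positive share of a logit demand. The mixture still has $I<0$, and it can still be rationalized on a neighborhood of any $k$ prices. By Lemma~\ref{lem:approx}, $\rho$ satisfies the weak forms of the law of demand and of positive curvature. The mixture is therefore strictly positive and satisfies both properties. By Theorem~\ref{thm:main}, it is locally rationalizable. \qed

\end{document}
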